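# Irrelevant Information That Cannot Be Ignored

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with $N$ past observations wants the probability of an event in its present context, which is described by $n$ attributes. It knows that this probability is computed by a decision tree of depth $k$, so that at least $n-k$ attributes are irrelevant in every context, but it does not know the tree. We ask what this knowledge is worth, measured by worst-case mean squared error at the given context. For uniformly distributed binary attributes, knowing the tree gives error of order $2^k/N$. We show that not knowing it can remove the entire benefit of pooling data. If $k\ge 18n/19$ and $N\ge 2^n$, no estimate improves by more than a constant factor on the frequency among exact matches. The factor tends to one when $(n-k)/n$ tends to zero and the expected number of matches grows, and this extends to a class of nonuniform distributions. In the uniform case, for $n\ge 19k/18$ and large $N$, the best possible error lies between constant multiples of $2.07^k/N$ and $3.9^k\log n/N$. The lower bounds rest on an explicit pair of trees with exponentially large leaves, which differ by one at a single context and have exponentially small total squared difference over all the others.

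## 1 INTRODUCTION

This paper concerns an agent that knows that some of its information is irrelevant, without knowing which part. Consider an agent that must decide whether to hold a train for a connecting service, and so needs the probability that the connection will be late. It knows the weather, the passenger load, the crew, the state of the signals, and much else. Few of its records match today in all these respects. However, in snow the delay may depend on the signals and not on the load, while in good weather the reverse is true. Each situation has its own irrelevant attributes. If the agent knew today's, it could pool all the records that differ from today only in those.

Grove and Koller [1991] proposed that the agent find such attributes for itself, by testing them one at a time on the same data that it uses for the estimate. For a single attribute and fixed true probabilities, they state that the asymptotic variance is as small as if the answer had been supplied in advance. They suggest repeating the test to discard many attributes, and each attribute discarded can multiply the usable data by a constant.

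We ask how much of this exponential gain can be guaranteed. Some promise is needed, since otherwise every attribute might matter, and we give the agent a strong one: the probability is computed exactly by a decision tree that ignores at least $d$ attributes on every path. Can the agent then do nearly as well as one who is shown the tree?

There are good reasons to expect so. With uniform binary attributes, two such trees that differ anywhere must differ in at least $2^d$ contexts. Moreover, when error is averaged over contexts, an unknown tree costs only logarithmic factors. Nevertheless, the answer at a given context is no. With $d$ as large as $n/19$, the agent who is shown the tree gains a factor of $2^d$. The agent who knows only that it exists can guarantee no more than a constant factor, however large its sample.

Section 2 sets up the model. Section 3 states this result, a sharper form of it, and a complementary upper bound. The proofs are in Section 4, and earlier work is discussed in Section 5.

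## 2 THE MODEL

### 2.1 CONTEXTS AND TREES

Before deciding, the agent observes $n$ attributes, each with finitely many values. A *context* is an assignment of values to all of them. The present context is $I$, the event of interest is $E$, and $q(x)=\Pr(E\mid x)$.

A *tree* reads attributes one at a time, choosing each on the basis of the values already seen, and then outputs a real number. A *leaf* is the set of contexts that follow one path. The tree has *depth* $k$ if every path reads at most $k$ attributes. It *skips* $d$ if every path leaves at least $d$ attributes unread. We use the same words for the function that the tree computes.

If $q$ is a tree, the attributes left unread at $I$ are irrelevant in the sense of Grove and Koller. They can be discarded in any order, and the hypothesis of equal probabilities is exactly true at every step.

### 2.2 DISTRIBUTION AND DATA

Contexts are drawn from a distribution $\pi$ with $\pi(I)>0$. The data are $N$ independent pairs $(X_i,Y_i)$, where $X_i\sim\pi$ and $Y_i\in\{0,1\}$ records whether $E$ occurred. We study the minimax error

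$$R(k,N)=\inf_{\hat p}\ \sup_q\ \mathbb E\,(\hat p-q(I))^2 .$$

Here $q$ ranges over the trees of depth $k$ with values in $[0,1]$. The estimate $\hat p$ may use $\pi$, $I$ and $k$, and may take unlimited time.

In the *uniform case*, $\pi$ is uniform on $\{0,1\}^n$, and by symmetry we take $I=0$. In general, let $z(x)\in\{0,1\}^n$ mark the attributes on which $x$ differs from $I$, and let $|z|$ count the ones in $z$. For $\theta\ge1$, we call $\pi$ *$\theta$-regular at $I$* if

$$\Pr\big(z(X)=z\big)\le\theta^{|z|}\,\pi(I)\qquad\text{for all }z .$$

The uniform case has $\theta=1$. The condition also holds for independent attributes that each agree with $I$ with probability at least $1/(1+\theta)$, but it does not require independence.

## 3 THE LIMITS OF POOLING

The *direct estimate* is the frequency of $E$ among the $M$ observations that match $I$ exactly, or $1/2$ if $M=0$. Its mean squared error is at most $\frac14\mathbb E[1/\max(M,1)]$. Put $\mu=N\pi(I)$. Since $M$ is binomial and

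$$\frac1{\max(M,1)}\le\frac1{M+1}+\frac3{(M+1)(M+2)},$$

this error is at most

$$\frac1{4\mu}+\frac3{4\mu^2}. \tag{1}$$

In the uniform case (1) is about $2^n/(4N)$. An agent who knows the tree can pool over the leaf containing $I$, which reduces the bound to about $2^k/(4N)$.

To defeat an agent who does not know the tree, we look for trees $f$ and $g$ that are far apart at $I$ and close in mean square. The obvious attempts fail. On $\{0,1\}^n$ a tree of depth $k$ is a polynomial of degree at most $k$, and such a polynomial, unless identically zero, is nonzero at $2^{n-k}$ or more points (see [O'Donnell, 2014]). Applying this to $\mathbf 1[f>t]-\mathbf 1[g>t]$ and integrating over $t$ gives

$$\sum_x|f(x)-g(x)|\ \ge\ 2^{n-k}\,|f(I)-g(I)|. \tag{2}$$

So a difference at one context forces a whole leaf's worth of total difference. We show that this forced difference can be spread so thinly that its sum of squares is negligible. This leads to the following two theorems.

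**Theorem 3.1:** *In the uniform case, let $1\le k\le n$ and $n^*=\min\{n,\lfloor 19k/18\rfloor\}$. For every $N\ge1$,*

$$R(k,N)\ \ge\ \frac1{200}\min\Big\{1,\frac{2^{n^*}}N\Big\}.$$

*In particular, if $k\ge18n/19$ and $N\ge2^n$, the direct estimate is minimax to within a factor of $200$.*

**Theorem 3.2:** *For every $\theta\ge1$ and $\varepsilon\in(0,1)$ there are $c_0>0$ and $\mu_0$ with the following property. If $\pi$ is $\theta$-regular at $I$, $1\le n-k\le c_0n$, and $N\pi(I)\ge\mu_0$, then*

$$\frac{1-\varepsilon}{4N\pi(I)}\ \le\ R(k,N)\ \le\ \frac{1+\varepsilon}{4N\pi(I)} .$$

*The direct estimate achieves the upper bound.*

For example, in the uniform case with $n$ large, a promise that $n/\log n$ attributes are ignored in every context does not even improve the leading constant. Knowing the tree would improve the error by a factor of $2^{n/\log n}$.

How large can the cost of ignorance be? Two leaves containing $I$ intersect in a set of probability at least $4^{-k}$, and comparing candidate leaves on their intersections gives error $O(4^kk\log n/N)$ by standard methods. One might suspect that this is the true rate. It is not, because the rest of the tree carries usable information about which leaf is right.

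**Theorem 3.3:** *There is an absolute constant $C$ such that, in the uniform case, for all $n\ge2$, $1\le k\le n$ and $N\ge1$,*

$$R(k,N)\ \le\ C\,\frac{3.9^k\log n}{N}.$$

Since $2^{19/18}>2.07$, Theorems 3.1 and 3.3 give, in the uniform case with $n\ge19k/18$ and $N\ge2^{19k/18}$,

$$\frac{2.07^k}{400\,N}\ \le\ R(k,N)\ \le\ C\,\frac{3.9^k\log n}{N}.$$

## 4 JUSTIFICATION

### 4.1 TWO TREES THAT ALMOST AGREE

The idea is to arrange disjoint sets of contexts, which we call *cells*, in a very long cycle through $\{I\}$. One tree is constant on each of the alternate pairs of neighboring cells, and the other is constant on each of the remaining pairs. Values can then fall slowly from 1 to 0 around the cycle, leaving a single jump at $I$. The difficulty is that each pair must be a union of leaves of size at least $2^d$, while the cells must be far more numerous than they are large.

**Proposition 4.1:** *Let $b\ge2$ and $r,d\ge1$ be integers, and let $\theta\ge1$. Put $\kappa=2^b$ and $n_0=\kappa(r+d)+(b+1)d$. There are trees $f,g:\{0,1\}^{n_0}\to[0,1]$, each skipping $d$, such that $f(0)=1$, $g(0)=0$, and*

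$$\sum_{x\ne0}\theta^{|x|}\big(f(x)-g(x)\big)^2\ \le\ \binom{r+d}{d}\frac{\theta^r(1+\theta)^d}{(\kappa-1)^r}. \tag{3}$$

The proof occupies the rest of this subsection.

**The tape.** Call the elements of $\{0,1\}^b$ *colors*. Arrange $\kappa(r+d)$ of the attributes in an array, the *tape*, with one row for each color and $r+d$ columns. An assignment to the tape is a *word* if every column contains at most one 1. We read a word as a string of colors and blanks.

For a word $w$, let $\operatorname{end}(w)$ be the position of its last color, or 0 if it has none. Let $\operatorname{red}(w)$ be the string obtained by deleting the blanks and then shortening each run of equal colors to a single letter.

A *stack* is a string of at most $r+1$ colors in which consecutive colors differ. It is *full* if its length is $r+1$, and *open* otherwise. For a stack $v$, of length $|v|$, put

$$W_v=\{\text{words }w:\ \operatorname{red}(w)=v,\ \ \operatorname{end}(w)\le|v|+d-1\}.$$

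These sets are nonempty and disjoint, and the set for the empty stack contains only the zero tape.

For example, take $d=2$ and write a dot for a blank. Omitting trailing blanks,

$$W_c=\{c,\ {\cdot}c,\ cc\},\qquad W_{ce}=\{ce,\ c{\cdot}e,\ cee,\ {\cdot}ce,\ cce\}.$$

Their union splits into the two subcubes $\{c,\ ce,\ c{\cdot}e,\ cee\}$ and $\{{\cdot}c,\ cc,\ {\cdot}ce,\ cce\}$, each of dimension 2. The next lemma shows that this happens in general, and that a tree can find the subcubes.

**Lemma 4.2:** *For each color $c$ there is a tree on the tape that skips $d$ and for which $W_v\cup W_{vc}$ is a union of leaves, for every open stack $v$ that does not end in $c$.*

**Proof:** The tree scans the columns from right to left. It keeps a current color $\gamma$, initially $c$, and a string $v$, initially empty. In each column it reads all entries outside row $\gamma$, and then acts as follows.

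1. If these entries are all 0, it moves to the next column.
2. Otherwise, it aborts if two or more of them are 1, or if $|v|=r$.
3. Otherwise exactly one of them is 1, say in row $\gamma'$. The tree reads the entry in row $\gamma$ and aborts if that is 1. If it is 0, the tree *switches*: it prepends $\gamma'$ to $v$, sets $\gamma=\gamma'$, and moves on.

If the scan finishes with output $v$, the tree goes on to read all entries in the columns beyond $|v|+d$.

During the scan a column is read completely only in step 3, which is reached at most $r$ times. So at an abort, at least $d$ columns have an unread entry. A finished scan has read exactly $|v|$ columns completely. At least $d$ of the first $|v|+d$ columns therefore keep an unread entry. Hence the tree skips $d$.

On a word $w$, the current color is always the nearest color to the right in the string $wc$. It follows that the scan finishes with output $v$ exactly when the tape is a word $w$ with $\operatorname{red}(wc)=vc$ and $|v|\le r$. For an open $v$ not ending in $c$, this says that $\operatorname{red}(w)\in\{v,vc\}$.

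In that case let $p$ be the rightmost column at which the tree switched, or 0 if there was no switch. If $\operatorname{red}(w)=v$ then $\operatorname{end}(w)=p$. If $\operatorname{red}(w)=vc$ then $\operatorname{end}(w)>p$. In both cases,

$$w\in W_v\cup W_{vc}\quad\Longleftrightarrow\quad p\le|v|+d-1\ \text{ and }\ \operatorname{end}(w)\le|v|+d .$$

The entries that the tree has read determine $v$, $p$, and whether these inequalities hold. ∎

**The cells.** Divide the remaining $(b+1)d$ attributes into $b+1$ *control blocks* of size $d$. A block represents the bit 0 if all its attributes are 0, and the bit 1 otherwise. The first $b$ blocks thus represent a color $c$, and the last represents a bit $u$.

The *cell* $[v,c,u]$ is the set of contexts whose tape is in $W_v$ and whose control blocks represent $(c,u)$. We define it when $v$ is open, and also when $v$ is full and ends in $c$. The cells are nonempty and disjoint. The cell with empty stack and all control bits zero is $\{0\}$.

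List the colors as $c_0,\dots,c_{\kappa-1}$ in the cyclic reflected Gray code, with indices taken modulo $\kappa$ (see [Knuth, 2011]). We use the following description of that code. For even $i$, the colors $c_i$ and $c_{i+1}$ differ only in the first bit. For odd $i$, they differ only in the bit that follows the first 1 among the first $b-1$ bits, or in the last bit if there is no such 1.

We pair the cells in two ways.

- The *$f$-pairs* join $[v,c,u]$ to $[vc,c,u]$, for $v$ open and not ending in $c$.
- The *$g$-pairs* join $[v,c_i,u]$ to $[v,c_{i+1},u]$, for $v$ open and $u\equiv i \pmod 2$. They also join $[v,c,0]$ to $[v,c,1]$, for $v$ full and ending in $c$.

Each cell lies in exactly one pair of each kind.

**Lemma 4.3:** *Suppose a function vanishes outside the cells and is constant on the union of each $f$-pair. Then it is a tree that skips $d$. The same holds for $g$-pairs.*

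**Proof:** For $f$-pairs, read all the control blocks to find $(c,u)$, and then run the tree of Lemma 4.2 for $c$. This identifies the pair, or shows that the context is in no cell.

For $g$-pairs, read the whole tape. If it is in no $W_v$, output 0. If it is in $W_v$ with $v$ full, read the color blocks and leave the block for $u$ unread.

If $v$ is open, read the block for $u$. When $u=0$, read all the color blocks except the first. When $u=1$, read the color blocks in order, omitting the one that follows the first nonzero block, or omitting the last if the first $b-1$ are zero.

In every case the value of the function is determined, and a whole block of $d$ attributes is unread. ∎

**Lemma 4.4:** *The $f$-pairs and $g$-pairs together form a single cycle through all the cells.*

**Proof:** Fix an open stack $v$. If we add a *link* between $[v,c,0]$ and $[v,c,1]$ for every color $c$, the links and the $g$-pairs form one cycle through the cells with stack $v$:

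$$[v,c_0,1],\ [v,c_0,0],\ [v,c_1,0],\ [v,c_1,1],\ [v,c_2,1],\ \dots,\ [v,c_{\kappa-1},1].$$

We claim that, for every stack $v$ ending in $c$, the cells whose stacks begin with $v$ form a path from $[v,c,0]$ to $[v,c,1]$. We use downward induction on $|v|$. For full $v$ the path is one $g$-pair.

For open $v$ and each $e\ne c$, the path for $ve$, extended by an $f$-pair at each end, joins $[v,e,0]$ to $[v,e,1]$. These paths replace all the links except the one for $c$, which proves the claim. At the empty stack all $\kappa$ links are replaced, and we obtain a cycle. ∎

**The values.** Write the cycle as $Z_0,Z_1,\dots,Z_{L-1},Z_L=Z_0$, where $Z_0=\{0\}$ and $Z_0,Z_1$ form an $f$-pair. The two kinds of pair alternate, so $L$ is even. Put

$$\omega_i=\sum_{x\in Z_i}\theta^{|x|},\qquad \Omega=\sum_{i=1}^{L-1}\frac1{\omega_i},\qquad \phi_i=\frac1\Omega\sum_{j=i+1}^{L-1}\frac1{\omega_j}\quad(0\le i\le L-1).$$

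Let $f=\phi_i$ on $Z_i\cup Z_{i+1}$ for even $i$, and let $g=\phi_i$ on $Z_i\cup Z_{i+1}$ for odd $i$. Let both vanish outside the cells. By Lemma 4.3 both are trees that skip $d$. Also $f(0)=\phi_0=1$ and $g(0)=\phi_{L-1}=0$.

For $1\le i\le L-1$ we have $|f-g|=1/(\Omega\omega_i)$ on $Z_i$. The left side of (3) is therefore

$$\sum_{i=1}^{L-1}\frac{\omega_i}{\Omega^2\omega_i^2}=\frac1\Omega .$$

To bound $\Omega$ from below, consider the cells with $|v|=r$ and all control bits zero. There are $\kappa(\kappa-1)^{r-1}\ge(\kappa-1)^r$ of them.

In a word of $W_v$, let $p_1<\dots<p_r\le r+d-1$ be the positions of the last letters of the $r$ runs. There are at most $d-1$ other positions before $p_r$. Each is either blank or carries the color found at the next $p_j$. So each of these cells has

$$\omega_i\le\binom{r+d-1}{r}\theta^r(1+\theta)^{d-1}\le\binom{r+d}{d}\theta^r(1+\theta)^d .$$

This gives (3), and completes the proof of Proposition 4.1. ∎

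### 4.2 THE LOWER BOUNDS

Let $P_q$ be the distribution of the data. The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. By Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ (see [Tsybakov, 2009]), if $q$ and $q'$ take values in $[1/2,3/4]$ then

$$\mathrm{TV}(P_q,P_{q'})^2\le 3N\,\mathbb E_\pi(q-q')^2 . \tag{4}$$

**Proof of Theorem 3.1:** Let $d=n^*-k$, so that $n^*\ge19d$. If $d\ge1$, apply Proposition 4.1 with $b=2$, $r=3d$ and $\theta=1$. Then $n_0=19d$. Since $\binom{4d}{d}\le(256/27)^d$, the right side of (3) is at most $(512/729)^d<1$.

Extend $f$ and $g$ to the first $n^*$ attributes by reading the $n^*-19d$ new ones first, and giving output 0 unless they all vanish. If $d=0$, instead let $g=0$ and let $f$ indicate that the first $n^*$ attributes vanish. In both cases $f$ and $g$ have depth $k$, and

$$f(0)=1,\qquad g(0)=0,\qquad \mathbb E_\pi(f-g)^2\le2\cdot2^{-n^*}.$$

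Take $s>0$ with $s^2=\frac1{24}\min\{1,2^{n^*}/N\}$, and put $q_0=\frac12+sg$ and $q_1=\frac12+sf$. By (4), the two data distributions are within total variation distance $1/2$. Any value of $\hat p$ satisfies

$$(\hat p-q_0(0))^2+(\hat p-q_1(0))^2\ge s^2/2 .$$

Integrating against $\min(P_{q_0},P_{q_1})$ shows that the two mean squared errors sum to at least $s^2/4$. One of them is thus at least $s^2/8$, which gives the stated bound. For the last assertion, (1) is at most $2^n/N$ when $N\ge2^n$. ∎

The same pair limits the agent's decisions. Offer it a choice between a bet paying 1 if $E$ occurs and a sure payment of $\frac12+\frac s2$. Under one of $q_0,q_1$ it chooses wrongly with probability at least $1/4$, so its expected regret is at least $s/8$.

To obtain the exact constant we need many trees that nearly agree away from $I$, and whose values at $I$ fill out an interval.

**Lemma 4.5:** *For every $\theta\ge1$, $\eta\in(0,1)$ and integer $m\ge1$ there is $c_0>0$ with the following property. If $1\le d\le c_0n$, there are $G,F_1,\dots,F_m:\{0,1\}^n\to[0,1]$ such that $G(0)=0$, each $F_j$ is a tree that skips $d$, and*

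$$F_j(0)=\frac jm,\qquad \sum_{x\ne0}\theta^{|x|}\big(F_j(x)-G(x)\big)^2\le\eta .$$

**Proof:** Choose integers $b$ and $d_0$ with $2^b-1\ge8\theta(1+\theta)$ and $2^{-d_0}\le\eta$. Apply Proposition 4.1 with both $r$ and $d$ replaced by $d_0d$. The right side of (3) is then at most $2^{-d_0d}\le\eta$, and $n_0=(2^{b+1}+b+1)d_0d$. For small enough $c_0$ we can choose $m$ disjoint groups of $n_0$ attributes.

Write $x^i$ for the part of $x$ in group $i$. Let $g^{(i)}(x)=g(x^i)$ if $x$ vanishes outside group $i$, and let $g^{(i)}(x)=0$ otherwise. Define $f^{(i)}$ in the same way. Put

$$G=\sum_{i=1}^m\frac im\,g^{(i)},\qquad F_j=\frac jm\,f^{(j)}+\sum_{i\ne j}\frac im\,g^{(i)} .$$

Since $g(0)=0$, at most one term of each sum is nonzero at any context, so the values lie in $[0,1]$. Also $F_j-G=\frac jm(f^{(j)}-g^{(j)})$, which gives the two displayed properties.

It remains to describe a tree for $F_j$. Read the attributes outside all the groups, and output 0 unless they vanish. Then, for each $i\ne j$ in turn, run the tree for $g$ on group $i$.

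- If its output is nonzero, then $x^i\ne0$. Read everything outside group $i$. This determines $F_j$, and $d$ attributes of group $i$ are unread.
- If its output is zero, read the rest of group $i$. If $x^i\ne0$, output 0, leaving group $j$ unread. If $x^i=0$, go to the next $i$.

If all these groups vanish, run the tree for $f$ on group $j$ and multiply its output by $j/m$. Every path leaves at least $d$ attributes unread. ∎

**Proof of Theorem 3.2:** The upper bound follows from (1). For the lower bound, let $\lambda$, $m$ and $\eta$ be parameters, to be chosen in terms of $\varepsilon$. Take $G$ and the $F_j$ from Lemma 4.5 with $d=n-k$, and regard them as functions of the context through $z(x)$. Let $s>0$ satisfy $s^2=\lambda/(N\pi(I))$, with $\mu_0$ large enough that $s\le1/4$.

For $t\in(0,1]$ put $j(t)=\lceil mt\rceil$ and

$$q_t=\tfrac12+sF_{j(t)},\qquad \tilde q_t=\tfrac12+s\big(G+t\,\mathbf 1_{\{I\}}\big).$$

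Each $q_t$ is a tree of depth $k$. The functions $\tilde q_t$ need not be, but they differ from one another only at $I$. By regularity, $\mathbb E_\pi(q_t-\tilde q_t)^2\le s^2\pi(I)(m^{-2}+\eta)$. So (4) gives

$$\mathrm{TV}(P_{q_t},P_{\tilde q_t})\le\tau,\qquad\text{where }\tau=\sqrt{3\lambda(m^{-2}+\eta)} .$$

We use the van Trees inequality [Gill and Levit, 1995]. Suppose that $t$ has a smooth prior density on $[0,1]$ that vanishes at the endpoints and has Fisher information $J_0$. Suppose also that the data come from a smooth family with Fisher information at most $J$. Then every estimate of $t$ has mean squared error, averaged over the prior, at least $1/(J+J_0)$.

The prior $30t^2(1-t)^2$ has $J_0=40$. The family $P_{\tilde q_t}$ has Fisher information

$$\frac{N\pi(I)s^2}{\frac14-s^2t^2}\ \le\ J:=\frac{\lambda}{\frac14-s^2}.$$

Given an estimate $\hat p$, let $\hat t$ be the point of $[0,1]$ nearest to $(\hat p-\frac12)/s$. Then

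$$(\hat p-q_t(I))^2\ \ge\ s^2\Big(\hat t-\frac{j(t)}m\Big)^2\ \ge\ s^2\Big((\hat t-t)^2-\frac2m\Big).$$

Since $0\le(\hat t-t)^2\le1$, replacing $P_{q_t}$ by $P_{\tilde q_t}$ changes its expectation by at most $\tau$. Averaging over the prior gives

$$N\pi(I)\,R(k,N)\ \ge\ \frac{\lambda}{J+40}-\lambda\Big(\tau+\frac2m\Big).$$

First choose $\lambda$ so that $\lambda/(4\lambda+40)\ge\frac14-\frac\varepsilon{12}$. Next choose $m$ and $\eta$ so that $\lambda(\tau+2/m)\le\frac\varepsilon{12}$; this fixes $c_0$. Finally, $J\to4\lambda$ as $s\to0$, so for large $\mu_0$ the first term is at least $\frac14-\frac\varepsilon6$. The right side is then at least $(1-\varepsilon)/4$. ∎

### 4.3 THE UPPER BOUND

We first limit how thinly the difference of two trees can be spread.

**Lemma 4.6:** *Let $h$ be the difference of two trees of depth $a$ on a Boolean cube with the uniform distribution. Then $h(x)^2\le3\cdot3.69^a\,\mathbb Eh^2$ for every $x$.*

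**Proof:** Take $x=0$. The two trees together read at most $2a$ attributes at $0$. Fixing all the other attributes, in any way, leaves two trees of depth $a$ whose difference at the origin is still $h(0)$. By averaging over these restrictions, we may assume that there are at most $2a$ attributes.

Expand $h$ in the parity basis. We have $h(0)=\sum_S\hat h(S)$ and $\mathbb Eh^2=\sum_S\hat h(S)^2$. By the Cauchy–Schwarz inequality, it suffices to show that at most $3\cdot3.69^a$ coefficients are nonzero.

Let $H$ be the binary entropy function. There are at most $2^{2aH(0.35)}$ sets $S$ of size at most $0.7a$. A larger set with $\hat h(S)\ne0$ must be contained in the set of attributes read at some leaf. The two trees have at most $2^{a+1}$ leaves, and each leaf accounts for at most $2^{aH(0.3)}$ such sets. Finally,

$$2H(0.35)<1.869,\qquad 1+H(0.3)<1.882,\qquad 2^{1.882}<3.69 .\qquad ∎$$

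The lemma cannot simply be combined with a fit of the whole tree. Such a fit has average squared error of order $2^k/N$, which would give $(2\cdot3.69)^k/N$ at $I$. Instead we guess the first two thirds of the path to $I$, fit only the subtree below each guess, and test the guesses against each other on fresh data.

**Proof of Theorem 3.3:** We may assume $N\ge2$. Put

$$a=\lfloor k/3\rfloor,\qquad \ell=k-a\ge2a,\qquad K=3\cdot3.69^a .$$

Take two disjoint samples of size $M=\lfloor N/2\rfloor$. For a subcube $Q$, let $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ refer to the uniform distribution on $Q$. For a function $\psi$ on $Q$, either sample gives the unbiased estimate

$$T_Q(\psi)=\frac1{M\pi(Q)}\sum_{i:\,X_i\in Q}Y_i\,\psi(X_i)$$

of $\langle q,\psi\rangle_Q$.

Suppose that $\pi(Q)\ge4^{-\ell}$, $\|\psi\|_Q\le1$ and $|\psi|\le\sqrt K$. Then $T_Q(\psi)$ is an average of $M$ independent terms. Each has variance at most $\sigma^2=4^\ell$ and lies within $B=2\cdot4^\ell\sqrt K$ of its mean. Bernstein's inequality bounds the probability of a deviation exceeding $\delta$ by $2\exp\big(-M\delta^2/(2\sigma^2+2B\delta/3)\big)$. Hence

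$$\Pr\big(|T_Q(\psi)-\langle q,\psi\rangle_Q|>\delta\big)\le2\exp\big(-M\delta^2/4^{\ell+1}\big)\qquad\text{for }0<\delta\le K^{-1/2}. \tag{5}$$

*First stage.* For each set $U$ of $\ell$ attributes, let $C_U$ be the subcube on which they vanish. Let $\mathcal Q_U$ be the family of subcubes of $C_U$ obtained by fixing at most $2a$ further attributes. Each has probability at least $2^{-\ell-2a}\ge4^{-\ell}$. Using the first sample, choose a tree $f_U:C_U\to[0,1]$ of depth $a$ that minimizes

$$\max_{Q\in\mathcal Q_U}\big|\langle f_U,1\rangle_Q-T_Q(1)\big| .$$

*Second stage.* For two such sets $U$ and $V$, let $C_{UV}=C_U\cap C_V$, which has probability at least $4^{-\ell}$. On this subcube put

$$\psi_{UV}=\frac{f_U-f_V}{\|f_U-f_V\|_{C_{UV}}},$$

with $\psi_{UV}=0$ if the denominator vanishes. Lemma 4.6 gives $|\psi_{UV}|\le\sqrt K$. Using the second sample, choose $\hat U$ to minimize

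$$\Delta(U)=\max_V\big|\langle f_U,\psi_{UV}\rangle_{C_{UV}}-T_{C_{UV}}(\psi_{UV})\big| .$$

The estimate is $\hat p=f_{\hat U}(0)$.

*Analysis.* Let $U^*$ consist of the first $\ell$ attributes that the tree for $q$ reads at $0$, padded arbitrarily if it reads fewer. On $C_{U^*}$, the function $q$ is a tree of depth $a$. Suppose that all first-stage estimates for $Q\in\mathcal Q_{U^*}$, and all second-stage estimates for the pairs $(U^*,V)$, are accurate to within $\delta$.

Since $q$ is a candidate in the first stage, $|\langle f_{U^*}-q,1\rangle_Q|\le2\delta$ for every $Q\in\mathcal Q_{U^*}$. Every nonempty intersection of a leaf of $f_{U^*}$ with a leaf of the restricted $q$ belongs to $\mathcal Q_{U^*}$, and $f_{U^*}-q$ is constant on it. So $|f_{U^*}-q|\le2\delta$ throughout $C_{U^*}$.

It follows that $\Delta(U^*)\le3\delta$, and therefore $\Delta(\hat U)\le3\delta$. Because $\psi_{\hat UU^*}=-\psi_{U^*\hat U}$, these two bounds give

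$$\|f_{\hat U}-f_{U^*}\|_{C_{\hat UU^*}}=\langle f_{\hat U}-f_{U^*},\ \psi_{\hat UU^*}\rangle_{C_{\hat UU^*}}\le6\delta .$$

By Lemma 4.6,

$$|\hat p-q(0)|\le6\sqrt K\,\delta+2\delta\le8\sqrt K\,\delta .$$

We required accuracy of at most $(2n+1)^{2a}+n^\ell\le2(2n+1)^k$ estimates. Inequality (5) applies to each, after conditioning on the first sample in the case of the second stage. Taking $\delta=t/(8\sqrt K)$ for $0<t\le1$ gives

$$\Pr\big(|\hat p-q(0)|>t\big)\le4(2n+1)^k\exp\Big(-\frac{Mt^2}{256\,K\,4^\ell}\Big).$$

The error never exceeds 1, so integration gives

$$\mathbb E(\hat p-q(0))^2\le\frac{256\,K\,4^\ell}{M}\Big(1+\ln\big(4(2n+1)^k\big)\Big).$$

Finally, $K4^\ell=O\big((16\cdot3.69)^{k/3}\big)$, and $16\cdot3.69=59.04<3.9^3$. The strict inequality absorbs the factor $k$ that comes from the logarithm. ∎

## 5 RELATION TO OTHER WORK

Trees are a standard representation of irrelevance that depends on context [Boutilier *et al.*, 1996], and their error averaged over contexts is well understood. Tan, Klusowski and Balasubramanian [2024] obtain order $2^k\log n/N$ for least-squares trees when $k$ of $n$ uniform binary attributes are relevant. The usual counting argument gives the same order, up to logarithms, for every tree of depth $k$. Xu, Ghosh and Tan [2026] prove near-minimax rates for optimal trees over much broader classes. Our results show that these guarantees do not carry over to a prescribed context.

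The closest work on error at a point analyzes particular algorithms. Cattaneo, Klusowski and Tian [2022] show that greedily grown trees can converge very slowly at some points, even for a constant regression function, and that random forests can repair this. Xu, Cai and Tan [2026] show that a suitable stopping rule gives near-minimax pointwise rates, under smoothness conditions and structural assumptions that include sufficient impurity decrease. Theorems 3.1 and 3.2 apply to all estimates, so no change of algorithm avoids them. We know of no earlier lower bound that exponentially separates known from unknown trees at a point, for uniform binary attributes.

Estimates that follow a preliminary test are known to behave badly in the worst case, even when their limits at each fixed parameter are ideal [Leeb and Pötscher, 2008]. As in that literature, our hard probabilities shrink toward $1/2$ as $N$ grows, so there is no conflict with the fixed-parameter theorems of [Grove and Koller, 1991]. The familiar examples, however, use an ignored variable that has a small effect. In our setting every competing tree has its promised number of exactly irrelevant attributes.

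Dependence on context is essential to the exponential loss. Suppose that, in the uniform case, $q$ depends on one unknown set $S^*$ of at most $k$ attributes. Let $p_S$ be the mean of $q$ over the contexts that agree with $I$ on $S$, so that $p_S=p_{S\cap S^*}$. Estimate every $p_S$ with $|S|\le k$ to within $\delta$, and choose $S$ to minimize $\max_{S'}|\hat p_{S'}-\hat p_{S\cap S'}|$. The set $S^*$ scores at most $2\delta$, so the chosen $\hat p_S$ is within $5\delta$ of $q(I)$. This gives error $O(2^kk\log n/N)$.

That rule and the $4^k$ bound mentioned in Section 3 are instances of standard pairwise selection [Goldenshluger and Lepski, 2008]. The second stage of our procedure follows the method of estimation by testing [Birgé, 2006]. What takes it below $4^k$ is the use of small subtrees as candidates, together with Lemma 4.6. The algorithmic problem of finding a good reference class around a query is studied in [Hainline *et al.*, 2018].

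General theory relates the minimax error of a linear functional to a modulus of continuity, both for convex classes [Donoho and Liu, 1991] and for finite unions of them [Cai and Low, 2004]. That theory does not compute the modulus. Proposition 4.1 and Lemma 4.6 bound it for trees: the best constant in

$$\max_x\,(f(x)-g(x))^2\le K_k\,\mathbb E(f-g)^2,$$

over all pairs of trees of depth $k$ on uniform Boolean cubes, satisfies $2.07^k/4\le K_k\le3\cdot3.69^k$. By (2), the corresponding constant for absolute differences is $2^k$.

The construction borrows three familiar devices. They are the Gray code, the assignment of potentials along resistors in series [Doyle and Snell, 1984], and the traversal of a tree of configurations by an Euler tour, as in reversible computation [Lange *et al.*, 2000]. The new ingredient is the family $W_v$, which lets a decision tree push or pop a stack while leaving $d$ attributes unread.

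## 6 CONCLUSION

We asked whether an agent can exploit irrelevance that it knows to be present but must locate for itself. For uniform binary attributes and worst-case error at a given context, it can do so almost fully when the same attributes are relevant everywhere. When the relevant attributes are chosen by a decision tree, the loss can be exponential in the depth. If the tree is promised to ignore only a small fixed fraction of the attributes, then with enough data the agent can guarantee essentially nothing beyond counting exact matches.

We have not determined the exact base of the exponential, which lies between $2.07$ and $3.9$. Nor have we found the largest fraction of ignored attributes for which pooling gains only a constant factor. Theorems 3.1 and 3.3 place it between $1/19$ and $1/2$. The procedure of Theorem 3.3 uses exhaustive search, and we make no claim that it is computationally efficient.

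### References

[Birgé, 2006] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42.

[Boutilier *et al.*, 1996] C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller. Context-specific independence in Bayesian networks. *Proceedings of UAI*.

[Cai and Low, 2004] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32.

[Cattaneo, Klusowski and Tian, 2022] M. D. Cattaneo, J. M. Klusowski and P. M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[Donoho and Liu, 1991] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 19.

[Doyle and Snell, 1984] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America.

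[Gill and Levit, 1995] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

[Goldenshluger and Lepski, 2008] A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14.

[Grove and Koller, 1991] A. J. Grove and D. Koller. Probability estimation in face of irrelevant information. *Proceedings of UAI*. arXiv:1303.5719.

[Hainline *et al.*, 2018] J. Hainline, B. Juba, H. S. Le and D. Woodruff. Conditional sparse $\ell_p$-norm regression with optimal probability. arXiv:1806.10222.

[Knuth, 2011] D. E. Knuth. *The Art of Computer Programming*, Volume 4A, Section 7.2.1.1. Addison-Wesley.

[Lange *et al.*, 2000] K.-J. Lange, P. McKenzie and A. Tapp. Reversible space equals deterministic space. *Journal of Computer and System Sciences*, 60.

[Leeb and Pötscher, 2008] H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142.

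[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press.

[Tan, Klusowski and Balasubramanian, 2024] Y. S. Tan, J. M. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer.

[Xu, Cai and Tan, 2026] Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

[Xu, Ghosh and Tan, 2026] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340.
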